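# A Short Proof for Caching with ε-Accurate Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Panigrahi, Subercaseaux and Sun (NeurIPS 2022) studied caching with a predictor that names the furthest-in-future page with probability at least $\varepsilon$, and a random cached page otherwise. Their main theorem is that an $O(\log(1/\varepsilon))$ competitive ratio can be achieved without knowing $\varepsilon$. We give a short, self-contained proof using a new algorithm with no parameters. The algorithm follows randomized marking, and heeds a prediction only if it repeats the previous prediction or the previous request. The analysis is one counting argument and one union bound.

## 1 Introduction

Without information about the future, the best competitive ratio for caching with a cache of size $k$ is $\Theta(\log k)$ [5]. With full information, it is optimal to evict the page requested *furthest in the future* (FIF) [2]. Gupta, Panigrahi, Subercaseaux and Sun [6] showed that even a very noisy predictor of this page removes the dependence on $k$. Their algorithm guesses both the predictor's accuracy and the number of new pages in a phase, and runs an exploration stage and an exploitation stage for each pair of guesses. *Is there a single fixed rule for deciding which predictions to believe, one that works at every accuracy?* We show that there is.

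**ε-accurate predictions.** In the model of [6], each request comes with a page from the algorithm's cache. With probability at least $\varepsilon$, independently of the past, this is the FIF page. Otherwise it is uniformly random. The algorithm is not told $\varepsilon$.

**Competitive ratio.** An algorithm is $\rho$-competitive if, on every fixed request sequence, its expected cost is at most $\rho$ times the offline optimum $\mathsf{OPT}$. The expectation covers both its random bits and the predictions. As usual, $O(\log(1/\varepsilon))$ means $O(1+\log(1/\varepsilon))$.

### 1.1 Our contributions

We reprove the main theorem of [6] (Theorem 2.4 there for known $\varepsilon$, and Lemma B.5 for unknown $\varepsilon$): *caching with ε-accurate predictions has an $O(\log(1/\varepsilon))$-competitive algorithm that does not know $\varepsilon$.* The same proof covers their extension to non-uniform noise. It also shows that our algorithm is $O(\log k)$-competitive under arbitrary predictions. We do not revisit their lower bounds or their results on covering.

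The proof rests on one observation. While the cache is unchanged, the FIF page either stays the same or becomes the page just requested. So the second of two consecutive correct predictions must repeat the previous prediction or the previous request. We call such a repetition an *echo*. Correct echoes occur at rate at least $\varepsilon^2$, and incorrect ones at rate at most $2/k$. Hence, if misses are far apart, the first echo after a miss is likely to be correct. Randomized marking tends to keep its misses far apart until near the end of a phase, and that last stretch accounts for the factor $\log(1/\varepsilon)$.

**Related work.** Caching with predictions began with Lykouris and Vassilvitskii [7]. Their bounds and those of [1, 8, 10] depend on a measure of prediction error, as do those of Sadek and Eliáš [9], who also consider FIF predictions. Emek *et al.* [4] and Dallot *et al.* [3] analyze randomized marking with advice that is correct with a fixed probability. Their bounds are inversely proportional to that probability, up to a cap of order $\log k$. We know of no earlier proof of the logarithmic bound other than [6].

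We borrow four ideas from [6]: confirming one prediction by another, resetting the cache between phases, counting evictions that last to the end of the phase, and examining a miss-free window after a random eviction (in their Lemma 2.8). Randomized marking and the basic facts about phases are due to Fiat *et al.* [5]. Following a simulated algorithm by evicting a page outside its cache is also standard [5, 10]. Everything we use is proved below.

### 1.2 Preliminaries

There are $n$ pages, an initially empty cache of size $k$, and a fixed sequence of requests $p_1,\dots,p_T$. A request for an uncached page is a *miss*, and the page must then be loaded. The cost is the number of evictions.

Before serving $p_t$, the algorithm receives a prediction $s_t$, which is a page in its cache. The FIF page $f_t$ is the cached page whose next request, at time $t$ or later, comes last. To break ties among pages that are never requested again, we imagine all $n$ pages listed in some fixed order after $p_T$. (Other conventions are discussed after the proof.) The prediction is *correct* if $s_t=f_t$.

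Let $\varepsilon\in(0,1]$ and $\beta\ge1$. Whenever the cache is full, we assume the following, conditioned on all of the algorithm's random bits and all earlier predictions:

- **(P1)** $s_t=f_t$ with probability at least $\varepsilon$.
- **(P2)** For each page $p\ne f_t$, we have $s_t=p$ with probability at most $\beta/k$.

The model of [6] satisfies these conditions with $\beta=1$. The non-uniform model in their Appendix A.2 satisfies them with $\beta=\varepsilon^{-c}$ for a constant $c$.

## 2 Caching

Split the requests greedily into *phases*, each as long as possible while containing at most $k$ distinct pages. The first phase just fills the cache, at no cost. In a later phase, the $k$ pages of the preceding phase are *old*, and the other pages requested in the phase are *clean*.

Let $\Delta_i$ be the number of clean pages in phase $i\ge2$. The first request of the phase is clean, so $\Delta_i\ge1$. Phases $i-1$ and $i$ together contain $k+\Delta_i$ distinct pages, so any solution makes at least $\Delta_i$ evictions during them. Summing over $i$ gives

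$$\sum_{i\ge2}\Delta_i\le 2\,\mathsf{OPT}. \tag{1}$$

From now on we fix a phase $i\ge2$ and write $\Delta=\Delta_i$.

The randomized marking algorithm, MARKER, responds to a miss by evicting a uniformly random cached page that has not yet been requested in the phase. Thus it starts the phase with exactly the old pages, and it can miss on a page only at that page's first request in the phase. For a time $t$ in the phase, let $U_t$ be the set of old pages not requested in the phase up to and including time $t$. At most $k-\Delta$ old pages are requested in the phase, so $\Delta\le|U_t|\le k$.

**Lemma 2.1 (Absent Pages).** *Condition on which requests of the phase, up to time $t$, are misses of MARKER. Each old page is absent from MARKER's cache after time $t$ with probability at most $\Delta/|U_t|$.*

*Proof.* MARKER holds $k$ of the $k+\Delta$ old and clean pages. So at most $\Delta$ old pages are absent, and they all lie in $U_t$. Permuting $U_t$ changes neither the starting cache, nor the phase's requests so far, nor the eviction rule. Hence all pages of $U_t$ have the same conditional probability of being absent. $\square$

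### 2.1 ECHO: A Parameter-Free $O(\log(1/\varepsilon))$-Competitive Algorithm

Call the prediction $s_t$ an *echo* if $s_t\in\{s_{t-1},p_{t-1}\}$.

**Lemma 2.2 (Echoes).** *If $s_{t-1}$ and $s_t$ are correct and the cache does not change between them, then $s_t$ is an echo.*

*Proof.* From time $t-1$ to time $t$, the next request of $p_{t-1}$ moves later, and that of every other page stays the same. So $f_t\in\{f_{t-1},p_{t-1}\}$. $\square$

#### 2.1.1 The ECHO Algorithm

ECHO simulates MARKER on a separate, imaginary cache. The simulation ignores the predictions, which always refer to ECHO's own cache. A miss of ECHO is *shared* if MARKER also misses on that request, and *private* otherwise.

> **Algorithm 1: ECHO (one phase)**
>
> Before serving the first request, *reset* the cache to equal MARKER's cache.
>
> At each time $t$, let MARKER serve $p_t$. If ECHO misses, it loads $p_t$ and evicts a page as follows.
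>
> **(a)** If ECHO's previous miss in this phase was shared, and an echo has arrived after that miss (possibly $s_t$ itself), evict the page named by the first such echo.
>
> **(b)** Otherwise, evict the lowest-numbered cached page that is not in MARKER's cache.

Both rules are feasible. In (a), the cache has not changed since the echo arrived. In (b), the two caches have the same size, and only MARKER's contains $p_t$.

#### 2.1.2 Competitive Ratio of the ECHO Algorithm

**Theorem 2.3.** *Let $A=13\beta/\varepsilon^2$. Under (P1) and (P2), ECHO is $(12\ln A+36)$-competitive. In particular, it is $O(\log(1/\varepsilon))$-competitive when $\beta=1$ or $\beta=\varepsilon^{-c}$. Under arbitrary predictions, it is $(6\ln k+12)$-competitive.*

We charge ECHO's cost to those misses of MARKER that are not followed in time by a reliable echo. Call a miss of MARKER at time $t$ *good* if MARKER has a next miss in the phase, say at time $t'$, and there is a time $\tau$ with $t+2\le\tau\le t'$ such that

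- $s_{\tau-1}$ and $s_\tau$ are correct, and
- every echo among $s_{t+1},\dots,s_\tau$ is correct.

All other misses of MARKER are *bad*. Let $B$ be the number of bad misses in the phase. Our first lemma holds for every outcome of the random bits and predictions.

**Lemma 2.4 (Cost vs. Bad Misses).** *ECHO's misses in the phase, together with the reset that follows it, cost at most $3B+3\Delta$.*

*Proof.* Call an eviction by ECHO *final* if the page is not requested again in the phase. Each cache always holds $k$ of the $k+\Delta$ old and clean pages. So the next reset costs at most $\Delta$. There are also at most $\Delta$ final evictions, since they remove distinct pages that are all absent at the end of the phase.

*Claim. Let $t<r$ be consecutive misses of ECHO in the phase, with the miss at $t$ shared and good. If the miss at $r$ is shared, it uses rule (a). If it uses rule (a), its eviction is final.*

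Let $C$ be ECHO's cache between the two misses, and take $t'$ and $\tau$ from the definition of a good miss. If $\tau\le r$, then $s_\tau$ is an echo by Lemma 2.2. A shared miss at $r$ has $\tau\le t'\le r$, so it uses rule (a).

Now suppose rule (a) evicts $s_\sigma$, the first echo after time $t$. Either $\tau\le r$ and $s_\tau$ is an echo, or $\sigma\le r<\tau$. In both cases $\sigma\le\tau$, so $s_\sigma$ is correct: it is the FIF page of $C$ at time $\sigma$. If it were requested in the phase after time $r$, then all $k$ pages of $C$ would be requested in the phase. Together with $p_r\notin C$, that would make $k+1$ distinct pages. This proves the claim.

We now count the three types of misses of ECHO.

(i) *Bad shared misses.* There are at most $B$.

(ii) *Private misses.* The two caches start equal, and a page loaded by MARKER is in both caches at the end of that step. So a page can come to be held by MARKER alone only through rule (a). Each private miss therefore brings back a page whose latest eviction used rule (a) and was not final. The miss of ECHO preceding that eviction was shared, as rule (a) requires, and so it was bad by the claim. Distinct private misses give distinct evictions, and hence distinct bad misses. So there are at most $B$ private misses.

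(iii) *Good shared misses.* At most one of these is ECHO's last miss in the phase. For each of the others, the claim shows that ECHO's next miss is private or makes a final eviction. So there are at most $1+B+\Delta$.

Including the reset, the total is at most $3B+2\Delta+1\le3B+3\Delta$. $\square$

**Lemma 2.5 (Few Bad Misses).** *Under (P1) and (P2), $\mathbb E[B]\le(2\ln A+5)\Delta$.*

*Proof.* In this proof, all misses are MARKER's. Call a miss *inner* if it is on an old page, and the next miss in the phase exists and is also on an old page. Exactly $\Delta$ misses are on clean pages, including the first miss of the phase. So at most $2\Delta$ misses are not inner.

Fix a time $t$ at which an old page is requested for the first time in the phase. Set

$$x=|U_t|/\Delta\in[1,k],\qquad m=\lceil\sqrt x\,\rceil\le2\sqrt x .$$

By Lemma 2.1 at time $t-1$, a miss occurs at $t$ with probability at most $\Delta/(|U_t|+1)\le1/x$. Condition on this miss. It depends only on the algorithm's random bits, so (P1) and (P2) still apply.

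Let $W$ be the set of times among $t+1,\dots,t+2m$ that lie in the phase. Consider three events.

- $\mathcal E_a$: some request in $W$ is for an old page that was absent from MARKER's cache just after time $t$. By Lemma 2.1, this has probability at most $2m/x$.
- $\mathcal E_b$: some prediction in $W$ is an incorrect echo. At each time, at most two pages would be echoes, and the past determines them. By (P2), this event has probability at most $4\beta m/k\le4\beta m/x$.
- $\mathcal E_c$: $|W|=2m$, and each of the $m$ disjoint pairs $(s_{t+1},s_{t+2}),\dots,(s_{t+2m-1},s_{t+2m})$ contains an incorrect prediction. By (P1), this has probability at most $(1-\varepsilon^2)^m\le1/(\varepsilon^2m)$.

Suppose the miss at $t$ is inner and none of these events occurs. Since $\mathcal E_a$ fails, the next miss comes after time $t+2m$, and so $|W|=2m$. Since $\mathcal E_b$ and $\mathcal E_c$ fail, the miss at $t$ is good. By the union bound, the conditional probability that it is inner and bad is therefore at most

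$$\frac{2m}{x}+\frac{4\beta m}{x}+\frac1{\varepsilon^2m}\le\frac{4+8\beta+\varepsilon^{-2}}{\sqrt x}\le\frac A{\sqrt x}.$$

Removing the conditioning, a bad inner miss occurs at time $t$ with probability at most

$$g(x):=\min\{x^{-1},\,Ax^{-3/2}\}.$$

Different choices of $t$ give different integers $|U_t|\ge\Delta$. As $g$ is decreasing and $g(1)=1$,

$$\mathbb E[B]\le2\Delta+\sum_{u\ge\Delta}g(u/\Delta)\le2\Delta+1+\Delta\int_1^\infty g(x)\,dx .$$

Splitting the integral at $x=A^2$ shows that it equals $2\ln A+2$. The lemma follows because $\Delta\ge1$. $\square$

*Proof of Theorem 2.3.* By Lemmas 2.4 and 2.5, the phase and the following reset cost at most $(6\ln A+18)\Delta$ in expectation. For arbitrary predictions, $B$ is at most the number of misses of MARKER, so Lemma 2.1 gives

$$\mathbb E[B]\le\Delta+\sum_{u=\Delta}^{k-1}\frac{\Delta}{u+1}\le(1+\ln k)\Delta .$$

The expected cost is then at most $(3\ln k+6)\Delta$. The reset after the first phase is free. Summing over the phases and applying (1) proves both bounds. $\square$

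**Remark (conventions).** If $f_t$ is defined using only requests strictly after time $t$, replace $p_{t-1}$ by $p_t$ in the definition of an echo and in the proof of Lemma 2.2. Nothing else changes.

If the predictor may break ties differently at each step, the same ratios hold with an additive constant independent of the request sequence. Indeed, a tie can matter in phase $i$ only if some page has its last request in phase $i-1$ or $i$, which is true of at most $2n$ phases. Such a phase has at most $k$ shared misses, at most as many private misses (by the injection in (ii)), and a reset of cost at most $k$. So the constant is at most $6nk$.

**Comparison with [6].** The TWOSTRIKES algorithm waits for the same page to be predicted twice. As its authors explain, this can fail when the FIF page changes quickly, as it does under round-robin requests. They therefore add an exploit segment that runs randomized marking on the pages predicted earlier. Sizing the segments requires guesses of $\Delta$ and $\varepsilon$, which lead to nested epochs and blocks, a separate case for small $\varepsilon$, and two failure-probability lemmas. Lemma 2.2 says where the FIF page goes when it changes, so one test handles both slow and fast changes. The segments and guesses disappear, and the only window length appears in the analysis.

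## 3 Conclusions

Comparing each prediction with the previous prediction and the previous request is enough for $O(\log(1/\varepsilon))$-competitive caching. The test uses the definition of a correct prediction as the FIF page. Gupta *et al.* also remark that their algorithms tolerate a weaker predictor, whose correct answers need only be pages not needed again in the phase. Lemma 2.2 does not extend to that variant, and we make no claim about it. Is there an equally short argument there? It would also be interesting to find an analogue of echoes for the $k$-server problem, which [6] leaves open.
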